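# On the stable fixed points of the DA-EM algorithm for Gaussian mixtures at high temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic annealing EM (DA-EM) algorithm rests on the premise that only one solution remains at a high enough temperature. Yu, Chaomurilige and Yang found the value $\beta_{\rm bound}$ of the annealing parameter below which the mass center is a stable fixed point. We ask below which value $\beta_{\rm uniq}$ it is the *only* stable fixed point, when the covariance matrices are unconstrained. For data in general position, we first classify the stable fixed points for small $\beta$. They correspond to covers of the data by subsets that are isolated in their own Mahalanobis metric. We then consider $n$ independent observations from a finite Gaussian mixture in $\mathbb R^s$, fitted with $c\ge2$ components, where $s$ and $c$ are fixed. We prove that $n^{2s}\beta_{\rm uniq}/(4s\log n)$ converges in distribution to the square of an exponential variable, whereas $\beta_{\rm bound}$ tends to a positive constant. We also find the limit law of the number of stable fixed points on this scale. For $c=2$, with probability tending to one, a spurious solution that appears near $\beta_{\rm uniq}$ survives all further cooling.

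**Keywords:** EM algorithm; Deterministic annealing; Gaussian mixtures; Jacobian matrix; Spurious maximizers; Parameter selection

## 1. Introduction

The EM algorithm of Dempster et al. [1] is the standard method for fitting Gaussian mixtures. Wu [2] and Xu and Jordan [3] studied its convergence, but its limit depends on the initial values. Jin et al. [4] found bad local maxima of the population likelihood, and Balanov and Bendory [5] showed how sampling error creates local maxima when the variance is known. With unknown covariances, a component may also settle on a few points that are close together or almost coplanar. Such spurious maximizers were discussed by Day [6], Hathaway [7] and McLachlan and Peel [8]. Améndola et al. [9] showed that the number of critical points has no bound independent of the sample size.

Ueda and Nakano [10] proposed the DA-EM algorithm to remove the dependence on initial values. It starts with a small annealing parameter $\beta$, for which a single optimum is expected, and raises $\beta$ to 1. The idea goes back to Rose et al. [11], where the covariances are fixed. Lartigue et al. [12] gave convergence results for general temperature profiles. Yu et al. [13] derived the Jacobian matrix of DA-EM with free covariances, and from it the value $\beta_{\rm bound}$ at which the mass center loses stability. In their experiments, runs started below $\beta_{\rm bound}$ returned the mass center. Their analysis concerns that one fixed point. As far as we know, no previous work determines how high the temperature must be to remove all the others.

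In this paper, we determine this temperature. Let $\beta_{\rm uniq}$ be the infimum of the $\beta$ for which another stable fixed point exists. We first show that $\beta_{\rm uniq}>0$ for every data set in general position, by classifying the stable fixed points for small $\beta$. We then prove, for samples from a finite Gaussian mixture in a fixed dimension $s$ and a fixed number of fitted components, that
$$P\left(\beta_{\rm uniq}>\gamma\,\frac{4s\log n}{n^{2s}}\right)\to e^{-\kappa\sqrt\gamma}\qquad(\gamma>0),$$
with an explicit constant $\kappa$. Thus the premise of DA-EM holds, but only far below $\beta_{\rm bound}$. The probabilistic part of the proof is in the spirit of the Poisson limits for flat and small triangles of Silverman and Brown [14] and Grimmett and Janson [15]. Here the relevant quantity is the flatness of a simplex relative to the empty region around it.

Our results concern which stable fixed points exist. We do not estimate their basins. We also do not claim global convergence below $\beta_{\rm uniq}$, since iterates may approach a singular covariance matrix, as they can for EM [16].

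Section 2 reviews the algorithm and states the problem. Section 3 contains the theorems and proofs. Section 4 gives examples, and Section 5 concludes.

## 2. The DA-EM algorithm for Gaussian mixtures

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^s$, $n\ge s+2$, be in general position, so that any $s+1$ points are affinely independent. We fit $\sum_{i=1}^c\alpha_if(x|\mu_i,\Sigma_i)$, where $f$ is the Gaussian density and $c\ge2$. Let $z=[z_{ik}]_{c\times n}$ be a matrix of positive posterior probabilities. The M-step takes $\alpha_i=N_i/n$ with $N_i=\sum_kz_{ik}$, and takes $\mu_i,\Sigma_i$ to be the weighted mean and covariance. The E-step sets $z_{ik}\propto(\alpha_if(x_k|\mu_i,\Sigma_i))^\beta$, where $0<\beta\le1$.

It is convenient to use homogeneous coordinates $\tilde x=(1,x^T)^T$. For a subset $S$ of the data, identified with its index set, put $W_S=\sum_{k\in S}\tilde x_k\tilde x_k^T$. The M-step is then
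$$W_i=\sum_kz_{ik}\tilde x_k\tilde x_k^T.\tag{1}$$
Here $N_i$ is the upper left entry of $W_i$, $\det W_i=N_i^{s+1}\det\Sigma_i$, and
$$D_{ik}:=N_i\,\tilde x_k^TW_i^{-1}\tilde x_k=1+(x_k-\mu_i)^T\Sigma_i^{-1}(x_k-\mu_i).$$
The E-step becomes
$$z_{ik}=\frac{e^{\beta\ell_{ik}}}{\sum_je^{\beta\ell_{jk}}},\qquad \ell_{ik}=a_i-\frac{D_{ik}}2,\qquad a_i=\frac{s+3}2\log N_i-\frac12\log\frac{\det W_i}{\det W_X}.\tag{2}$$
Taking a trace in (1) gives
$$\sum_kz_{ik}D_{ik}=(s+1)N_i.\tag{3}$$

One iteration may be viewed as a map $z\mapsto z'$, or as a map $W\mapsto W'$ on $c$-tuples of positive definite matrices. The two maps have corresponding fixed points, at which their Jacobian matrices have the same nonzero eigenvalues. We call a fixed point *stable* if the spectral radius of the Jacobian matrix is at most 1, and *attracting* if it is less than 1.

The matrix $z^*=[c^{-1}]$ is always a fixed point, and it puts every $\mu_i$ at the mass center. By [13], it is attracting for $\beta<\beta_{\rm bound}$. We study
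$$\beta_{\rm uniq}=\inf\{\beta:\text{ there is a stable fixed point }z\ne z^*\}.$$

## 3. Stable fixed points and the uniqueness threshold based on Jacobian matrix analysis

We begin with a factorized form of the Jacobian matrix of [13, Theorem 1]. Put $y_{ik}=\Sigma_i^{-1/2}(x_k-\mu_i)$ and $\phi_{ik}=\big(1,\ y_{ik},\ {\rm vec}(y_{ik}y_{ik}^T-I)/\sqrt2\big)$.

**Lemma 1.** *At a fixed point, the nonzero eigenvalues of the Jacobian matrix are those of the positive semidefinite matrix with blocks*
$$G_{ij}=\frac{\beta}{\sqrt{N_iN_j}}\sum_kz_{ik}(\delta_{ij}-z_{jk})\phi_{ik}\phi_{jk}^T.$$
*At a stable fixed point, for every $i$,*
$$\beta\sum_kz_{ik}(1-z_{ik})D_{ik}^2\le(s+1)(s+3)N_i.\tag{4}$$

**Proof.** Since $N_i\tilde x_k^TW_i^{-1}\tilde x_r=1+y_{ik}^Ty_{ir}$, differentiation of (1) and (2) gives
$$\frac{\partial\ell_{ik}}{\partial z_{ir}}=\frac{s+3-D_{ik}-D_{ir}+(1+y_{ik}^Ty_{ir})^2}{2N_i}=\frac{\phi_{ik}^T\phi_{ir}}{N_i},$$
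$$dz'_{ik}=\beta z_{ik}\Big(d\ell_{ik}-\sum_jz_{jk}\,d\ell_{jk}\Big).\tag{5}$$
The first assertion follows because $AB$ and $BA$ have the same nonzero eigenvalues. The vector $\xi=(s+1,\ 0,\ \sqrt2\,{\rm vec}\,I)$ satisfies $\xi^T\phi_{ik}=D_{ik}$ and $|\xi|^2\le(s+1)(s+3)$. Stability gives $\xi^TG_{ii}\xi\le|\xi|^2$, which implies (4). □

At $z^*$ the vectors $\phi_{ik}=\phi_k$ do not depend on $i$, and Lemma 1 recovers the formula of [13]:
$$1/\beta_{\rm bound}=\lambda_{\max}\Big(\frac1n\sum_k\phi_k\phi_k^T\Big).\tag{6}$$
For samples from a Gaussian mixture, $\beta_{\rm bound}$ therefore converges almost surely to a positive constant.

We next describe the candidates for stable fixed points. A *cover* is a tuple $\mathcal S=(S_1,\dots,S_c)$ of subsets with union $X$ and $|S_i|\ge s+1$. Let $m_k$ be the number of sets containing $x_k$. Put $\bar z_{ik}=1/m_k$ for $k\in S_i$, and $\bar z_{ik}=0$ otherwise. Let $\bar W_i,\bar N_i,\bar D_{ik}$ be computed from $\bar z$. Define $\beta_{\mathcal S}$ to be the smallest $\beta\ge0$ such that
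$$\sum_{k\notin S_i}e^{-\beta\bar D_{ik}/2}\le\beta\bar N_i\qquad(i=1,\dots,c).\tag{7}$$
Then (7) holds for all larger $\beta$. The trivial cover $(X,\dots,X)$ has $\bar z=z^*$ and is the only cover with $\beta_{\mathcal S}=0$.

The *pattern* of a posterior matrix $z$ is the tuple of sets $\{k:z_{ik}\ge1/(2c)\}$. Finally, let
$$v=\min_{|S|=s+1}\det W_S/\det W_X\in(0,1].$$

**Theorem 1.** *For $0<\varepsilon\le1/2$ there is $\eta_0=\eta_0(s,c,\varepsilon)>0$ such that the following hold for every data set in general position whenever $\eta:=\beta\,(n+\log(1/v))\le\eta_0$.*

*(a) The pattern of every stable fixed point is a cover $\mathcal S$ with $\beta_{\mathcal S}\le(1+\varepsilon)\beta$.*

*(b) If a cover satisfies $\beta_{\mathcal S}\le(1-\varepsilon)\beta$, then exactly one stable fixed point has pattern $\mathcal S$, and it is attracting. The iteration is a contraction of the set*
$$\mathcal U_{\mathcal S}=\{W:(1-\varepsilon/4)\bar W_i\preceq W_i\preceq(1+\varepsilon/4)\bar W_i\text{ for all }i\}$$
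*into itself, and this set contains the fixed point.*

**Proof.** In this proof, $o(1)$ refers to $\eta\to0$. All bounds are uniform for fixed $s,c,\varepsilon$.

(a) Let $z$ be a stable fixed point, and put $u_{ik}=\beta D_{ik}$ and $a_{\max}=\max_ia_i$. For each $k$, some $j$ has $z_{jk}\ge1/c$. By (3), this $j$ has $u_{jk}=o(1)$. Comparing $i$ with $j$ in (2) gives
$$z_{ik}\ge c^{-1}\exp\{\beta(a_i-a_{\max})-u_{ik}/2\}.\tag{8}$$
If $u_{ik}>1$, then (3) gives $z_{ik}=o(1)$. Hence (4) yields, for every $L\ge1$,
$$\sum_{k:\,u_{ik}>L}z_{ik}\,\tilde x_k^TW_i^{-1}\tilde x_k=\frac1{N_i}\sum_{k:\,u_{ik}>L}z_{ik}D_{ik}\le\frac{2(s+1)(s+3)}L.\tag{9}$$
The part of $W_i$ contributed by these points is at most $W_i$ times the left side of (9).

We first show that $\beta a_i=o(1)$. Take $i$ with $a_i=a_{\max}$, and $L=4(s+1)(s+3)$. By (9), the points with $u_{ik}\le L$ contribute at least $W_i/2$, so there are at least $s+1$ of them. By (8), each has $z_{ik}\ge e^{-L/2}/c$. Thus $\det W_i\ge(e^{-L/2}/c)^{s+1}v\det W_X$, and $\beta a_{\max}\le o(1)$.

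For arbitrary $i$, we have $W_i\preceq W_X$, and so $a_i\ge\frac{s+3}2\log N_i$. By (3), some $k$ has $D_{ik}\le s+1$. Since $N_i\ge z_{ik}$, (8) gives
$$\log N_i\ge-\log c+\tfrac{s+3}2\,\beta\log N_i-o(1).$$
So $\log N_i$ is bounded below, and $\beta a_i=o(1)$ for all $i$.

It follows that
$$z_{ik}=(1+o(1))\frac{e^{-u_{ik}/2}}{\sum_je^{-u_{jk}/2}},\qquad 1-o(1)\le\sum_je^{-u_{jk}/2}\le c.\tag{10}$$
In particular $z_{ik}\ge e^{-u_{ik}/2}/(2c)$, and (3) gives $u_{ik}e^{-u_{ik}/2}\le2c(s+1)\eta$. Hence there is $L=L(\eta)\to\infty$ such that every $u_{ik}$ is either below $1/L$ or above $L$.

Let $S_i=\{k:u_{ik}<1/L\}$. These sets have union $X$. By (10), $z_{ik}=(1+o(1))/m_k$ on $S_i$ and $z_{ik}=o(1)$ off $S_i$, so they form the pattern of $z$. By (9),
$$(1-o(1))\bar W_i\preceq W_i\preceq(1+o(1))\bar W_i.\tag{11}$$
Thus $|S_i|\ge s+1$, $N_i=(1+o(1))\bar N_i$ and $D_{ik}=(1+o(1))\bar D_{ik}$. Using (3) once more,
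$$\sum_{k\notin S_i}e^{-(1+\varepsilon)\beta\bar D_{ik}/2}\le\sum_{k\notin S_i}e^{-u_{ik}/2}\le\frac{2c\beta}L\sum_kz_{ik}D_{ik}=o(\beta\bar N_i).$$
This proves (a).

(b) Put $\bar u_{ik}=\beta\bar D_{ik}$. For $k\in S_i$, (3) applied to $\bar z$ gives $\bar u_{ik}=o(1)$. By hypothesis,
$$\sum_{k\notin S_i}e^{-(1-\varepsilon)\bar u_{ik}/2}\le\beta\bar N_i\le\eta,\tag{12}$$
so $\bar u_{ik}\ge2\log(1/\eta)$ for $k\notin S_i$.

Let $W\in\mathcal U_{\mathcal S}$, and let $z$ be given by (2). Then $(1-\varepsilon/2)\bar D_{ik}\le D_{ik}\le2\bar D_{ik}$. Also $\beta a_i=o(1)$, because $1/c\le\bar N_i\le n$ and $c^{-s-1}v\le\det\bar W_i/\det W_X\le1$. Hence $z_{ik}=(1+o(1))/m_k$ on $S_i$, and $z_{ik}\le2e^{-(1-\varepsilon/2)\bar u_{ik}/2}$ off $S_i$. Since $u^2e^{-\varepsilon u/4}\to0$ as $u\to\infty$, (12) gives
$$\sum_{k\notin S_i}z_{ik}(\bar u_{ik}+\bar u_{ik}^2)=o(\beta\bar N_i).\tag{13}$$

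Use the norm $\|V\|=\max_i\|\bar W_i^{-1/2}V_i\bar W_i^{-1/2}\|_{\rm op}$. The matrix $\tilde x_k\tilde x_k^T$ in position $i$ has norm $\bar D_{ik}/\bar N_i$. By (13), $\|W'-\bar W\|=o(1)$, so $\mathcal U_{\mathcal S}$ is mapped into itself. Moreover,
$$\sum_kz_{ik}\bar D_{ik}=(s+1+o(1))\bar N_i.\tag{14}$$
Differentiating (2) gives $|d\ell_{ik}|\le C\bar D_{ik}\|dW\|$. By (5),
$$\|dW'\|\le C\|dW\|\max_i\sum_k\frac{z_{ik}\bar D_{ik}}{\bar N_i}\Big(\bar u_{ik}+\sum_jz_{jk}\bar u_{jk}\Big).$$
By (14), $\sum_jz_{jk}\bar u_{jk}=O(\beta n)=o(1)$. The contribution of the term $\bar u_{ik}$ is $o(1)$ on $S_i$ by (14), and $o(1)$ off $S_i$ by (13). So the iteration has Lipschitz constant $o(1)$ on the convex compact set $\mathcal U_{\mathcal S}$. It has a unique fixed point there, which is attracting and has pattern $\mathcal S$. By (11), every stable fixed point with this pattern lies in $\mathcal U_{\mathcal S}$. □

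Applying (b) to the trivial cover shows that $z^*$ is the only stable fixed point with that pattern. This gives the following consequence.

**Corollary 1.** *For data in general position, $\beta_{\rm uniq}>0$. Let $\beta_*$ be the minimum of $\beta_{\mathcal S}$ over nontrivial covers. If $2\beta_*(n+\log(1/v))\le\eta_0(s,c,\varepsilon)$, then*
$$\beta_*/(1+\varepsilon)\le\beta_{\rm uniq}\le\beta_*/(1-\varepsilon).$$

From now on, $x_1,\dots,x_n$ are independent with density $p$, a finite mixture of nonsingular Gaussians. Its number of components need not equal $c$. We fix $p,s,c$ and let $n\to\infty$. The abbreviation "whp" means with probability tending to one.

For a hyperplane $H$, let $q(H)=\int_Hp$ and $p_H=p/q(H)$. When $s=1$, $H$ is a point and $q(H)$ is the value of $p$ there. Draw a set $B$ of $s$ independent points from $p$, and let $H$ be its affine hull. Draw $w$ from $p_H$, and let $b$ be the vector of barycentric coordinates of $w$ with respect to $B$. Define
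$$\kappa=\frac{E\,g}{(s+1)!},\qquad g=\sqrt{(s+1)(1+|b|^2)}.\tag{15}$$

**Lemma 2.** *We have $1\le s!\,\kappa\le\sqrt{(s+1)/2}$. In particular, $\kappa=1$ when $s=1$. If $p$ is Gaussian, then*
$$\kappa=\frac1{s!}\sqrt{\frac\pi s}\,\frac{\Gamma((s+1)/2)}{\Gamma(s/2)}.$$

**Proof.** For $s=1$ we have $b=1$. Let $s\ge2$. By the affine Blaschke–Petkantschin formula [17, Theorem 7.2.7], the conditional law of $B$ given $H$ is that of $s$ independent points from $p_H$, reweighted by the volume of their simplex.

For $s+1$ independent points from $p_H$, let $t=(t_0,\dots,t_s)$ be their affine dependence, scaled so that $|t_j|$ is the volume of the simplex omitting point $j$. With $w$ as point 0, we have $(1,-b)=t/t_0$. Therefore
$$E\big[\sqrt{1+|b|^2}\,\big|\,H\big]=E|t|/E|t_0|.$$
Exchangeability gives $E\|t\|_1=(s+1)E|t_0|$. Since $\sum_jt_j=0$, we have $\|t\|_1/\sqrt{s+1}\le|t|\le\|t\|_1/\sqrt2$, and the bounds follow.

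If $p$ is Gaussian, so is $p_H$. The direction of $t$ is then uniform, up to sign, in the $s$-dimensional space $\sum_jt_j=0$, and it is independent of $|t|$. Hence
$$\frac{E|t_0|}{E|t|}=\sqrt{\frac s{s+1}}\;\frac{\Gamma(s/2)}{\sqrt\pi\,\Gamma((s+1)/2)}.\qquad\square$$

For $s+1\le|S|<n$, define
$$D_S(x)=|S|\,\tilde x^TW_S^{-1}\tilde x,\qquad\Delta(S)=\min_{k\notin S}D_S(x_k).$$
We call $S$ *$\tau$-isolated* if $\Delta(S)\ge\tau^2n^{2s}$. We call a set of $s+1$ points *$A$-regular* if it lies in the ball $|x|\le A$, each facet of its simplex has volume at least $1/A$, and the simplex has volume at most $An^{-s-1}$. A point has volume 1 as a facet.

**Lemma 3.** *Fix $\tau,K>0$.*

*(a) Whp $\log(1/v)=O(\log n)$, and the $\tau$-isolated sets are pairwise disjoint and have exactly $s+1$ points.*

*(b) Their number converges in distribution to a Poisson variable with mean $\kappa/\tau$.*

*(c) The probability that one of them is not $A$-regular tends to zero when $n\to\infty$ and then $A\to\infty$.*

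*(d) Whp, for each of them, at most $\log n$ data points satisfy $D_S(x_k)\le Kn^{2s}$.*

**Proof.** Constants may depend on $p,s,\tau,K$ and, in Step 4, on $A$.

*Step 1: a good event.* All orthogonal marginals of $p$ have uniformly bounded densities. So the probability of lying within distance $\delta$ of a given affine subspace of codimension $j$ is $O(\delta^j)$. By union bounds, the following hold whp:

- $|x_k|\le\log n$ for all $k$;
- every point is at distance at least $n^{-s-2}$ from the hyperplane through any $s$ others;
- if $s\ge2$, every point is at distance at least $n^{-s/2}/\log n$ from the affine hull of any $s-1$ others.

Call this event $\mathcal G$. For $|S|=s+1$, $\det W_S$ is the squared volume of the simplex times $(s!)^2$. Hence $v\ge n^{-C}$ on $\mathcal G$.

Consider a simplex $T$ with base $B$, base hyperplane $H$ and apex $x_0$. Let $\lambda(x)$ be the barycentric coordinates of $x$ in $T$, with $\lambda_0$ corresponding to the apex. Let $\zeta(x)$ be the barycentric coordinates in $B$ of the orthogonal projection of $x$ on $H$. With $b=\zeta(x_0)$,
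$$\tilde x^TW_T^{-1}\tilde x=|\lambda(x)|^2,\qquad\lambda(x)=\lambda_0(x)(1,-b)+(0,\zeta(x)),\qquad|\lambda_0(x)|=\frac{{\rm dist}(x,H)}{{\rm dist}(x_0,H)}.\tag{16}$$
On $\mathcal G$, $|\zeta(x_k)|=O(n^{s/2}\log^2n)$ if $s\ge2$, and $\zeta=1$ if $s=1$. In both cases $\sqrt n\,|\zeta(x_k)|=o(n^s)$.

*Step 2: isolation forces a gap.* For a set $B$ of $s$ data points, let $\rho_1<\rho_2<\cdots$ be the distances of the other points from $H$.

Let $S$ be $\tau$-isolated with $|S|=s+j$. Choose a simplex $T$ of maximal volume in $S$, and take a largest facet as its base $B$. Then $|\lambda_0|\le1$ on $S$. Also $\|b\|_\infty\le1$, since projection does not increase the volume of a facet. For $k\notin S$, (16) and $W_S\succeq W_T$ give
$$\tau n^s\le\sqrt{s+j}\,\big(\sqrt{s+1}\,|\lambda_0(x_k)|+|\zeta(x_k)|\big).$$
Thus, on $\mathcal G$ and for large $n$, the set $S\setminus B$ consists of the $j$ points nearest to $H$, and
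$$\rho_j\le\varepsilon_j\rho_{j+1},\qquad\varepsilon_j=C\sqrt{s+j}\;n^{-s}.\tag{17}$$

Let $F_H(r)=P({\rm dist}(x,H)\le r)$. We claim that, uniformly in $H$,
$$F_H(\varepsilon r)\le C\varepsilon(1+r)F_H(r)\qquad(0<\varepsilon\le1,\ r>0).\tag{18}$$
It suffices to treat one Gaussian component. Its signed distance from $H$ is $N(a,\sigma^2)$, with $\sigma$ bounded below, and $F_H(r)$ is proportional to $\int_0^re^{-y^2/2\sigma^2}\cosh(ay/\sigma^2)\,dy$. For $r\le\sigma$, rescaling the integral gives $F_H(\varepsilon r)\le\sqrt e\,\varepsilon F_H(r)$. For $r>\sigma$, this inequality and monotonicity give $F_H(\varepsilon r)\le\sqrt e\,(\varepsilon r/\sigma)F_H(r)$. This proves (18).

Given $B$ and $\rho_{j+1}$, the $j$ nearest points are independent draws from $p$ conditioned on the slab of half-width $\rho_{j+1}$. So (17) has conditional probability at most $(C\varepsilon_j(1+\rho_{j+1}))^j$. On $\mathcal G$, $\rho_{j+1}\le2\log n$. The probability that $\mathcal G$ holds and some $\tau$-isolated set has $j\ge2$ is therefore at most
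$$n^s\sum_{j=2}^{n-s-1}\big(C\sqrt{s+j}\,n^{-s}\log n\big)^j=O(n^{-s}\log^2n).$$
Here we used that the quantity in parentheses is uniformly $o(1)$.

*Step 3: proof of (c).* Now take $j=1$. Let $\pi_n$ be the probability that $B\cup\{x\}$ is not $A$-regular, when $x$ is drawn from $p$ conditioned on ${\rm dist}(x,H)\le\varepsilon_1\rho_2$. By (17) and (18), the expected number of irregular $\tau$-isolated sets of size $s+1$ on $\mathcal G$ is at most $C\,E[(1+\rho_2)\pi_n]$.

For fixed $B$, the variables $n\rho_2$ are tight because $q(H)>0$. Hence the simplex has volume $O_P(n^{-s-1})$, and the law of $x$ converges to $p_H$. Under $p_H$, all facets almost surely have positive volume. It follows that $\lim_A\limsup_nE[\pi_n|B]=0$ for almost every $B$. Also $\sup_nE\rho_2^2<\infty$, since $\rho_2$ is at most the larger distance of two specified points from $H$. The Cauchy–Schwarz inequality and bounded convergence prove (c).

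*Step 4: factorial moments.* Let $Z_A$ count the $A$-regular $\tau$-isolated sets. Given any $s$ points of an $(s+1)$-set, its conditional probability of being $A$-regular is $O(n^{-s-1})$.

Consider $r$-tuples of distinct $A$-regular sets that are not pairwise disjoint, and expose an overlapping pair first. The first set contributes a factor $O(1)$ to the expected count. The second has between 1 and $s$ new points and contributes $O(1/n)$. Each later set contributes $O(1)$. So these tuples have expected number $O(1/n)$. With (c), this completes (a).

For $r$ disjoint sets, write each as a base $B$ together with an apex $w+hn^{-s-1}e$, where $w\in H$ and $e$ is a unit normal. Regularity confines $(B,w,h)$ to a bounded set. By (16), at a point with fixed projection on $H$ and signed height $y/n$, we have $n^{-s}\sqrt{D_S}\to g|y/h|$. Dominated convergence gives, for almost every $(B,w,h)$,
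$$P\big(D_S(x)<\tau^2n^{2s}\big)=\frac1n\Big(\frac{2\tau|h|q(H)}g+o(1)\Big).$$
This ellipsoid lies in a slab of width $O(1/n)$ about $H$. For almost every configuration, the $r$ ellipsoids have pairwise intersections of probability $o(1/n)$, and eventually none contains a point of another of the $r$ sets. The probability that the remaining data avoid them all thus tends to the product of the $r$ factors $\exp(-2\tau|h|q(H)/g)$.

By bounded convergence, the $r$th factorial moment of $Z_A$ tends to $\nu_A^r$, where
$$\nu_A=\frac1{(s+1)!}\,E_B\int_H\int_{\mathbb R}p(w)\,e^{-2\tau|h|q(H)/g}\,\mathbf 1_A\,dh\,dw$$
and $\mathbf 1_A$ is the indicator of the limiting regularity conditions. Hence $Z_A$ is asymptotically Poisson with mean $\nu_A$. As $A\to\infty$, $\nu_A$ increases to $\kappa/\tau$ by (15). Together with (c), this proves (b).

Finally, if $S$ is $A$-regular and $D_S(x)\le Kn^{2s}$, then ${\rm dist}(x,H)=O(1/n)$ by (16). The expected number of pairs consisting of an $A$-regular set and another data point this close to its base hyperplane is $O(1)$. Markov's inequality and (c) give (d). □

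We can now determine the threshold. Let $\Delta_{\max}=\max_S\Delta(S)$. By Lemma 3(b),
$$P(n^{2s}/\Delta_{\max}>\gamma)\to e^{-\kappa\sqrt\gamma}\qquad(\gamma>0).\tag{19}$$

**Theorem 2.** *Let the data be an independent sample from a finite mixture of nonsingular Gaussians in $\mathbb R^s$, with $s\ge1$ and $c\ge2$ fixed. Fix $\gamma>0$ and put $\beta_n=4s\gamma\,n^{-2s}\log n$.*

*(a) We have $\beta_{\rm uniq}=(1+o_P(1))\,4s\log n/\Delta_{\max}$, and hence*
$$P(\beta_{\rm uniq}>\beta_n)\to e^{-\kappa\sqrt\gamma}.$$

*(b) The number of stable fixed points at $\beta_n$, with the components labelled, converges in distribution to*
$$(Z+1)^c-Z^c,\qquad Z\sim{\rm Poisson}(\kappa\sqrt\gamma).$$

**Proof.** By Lemma 3(a), whp Theorem 1 applies to all $\beta=O(\beta_n)$.

Suppose that $\beta_{\mathcal S}\le2\beta_n$. For $k\notin S_i$, (7) gives $e^{-\beta_n\bar D_{ik}}\le2n\beta_n$, so $\bar D_{ik}\ge n^{2s}/C$. Also $\bar D_{ik}\le cD_{S_i}(x_k)$, because $\bar W_i\succeq W_{S_i}/c$ and $\bar N_i\le|S_i|$. Hence every $S_i\ne X$ is $\tau$-isolated for a constant $\tau>0$, which we take smaller than $\gamma^{-1/2}/2$.

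Now consider any nontrivial cover made of $X$ and $\tau$-isolated sets. By Lemma 3(a), whp the latter are disjoint sets of size $s+1$, so at least one $S_i$ equals $X$. The weights $1/m_k$ are constant on each proper $S_i$. For such a set, $\bar D_{ik}=D_{S_i}(x_k)$ and $\bar N_i\asymp1$.

Write $\Delta=\Delta(S_i)$, which is of order $n^{2s}$ in probability by (19). Test (7) at $\beta=(1\pm\varepsilon)4s\log n/\Delta$. Its right side is $n^{-2s+o(1)}$. With the minus sign, one term on the left equals $n^{-2s(1-\varepsilon)}$, and (7) fails. With the plus sign, Lemma 3(d) shows that whp at most $\log n$ points have $D_{S_i}\le2\Delta$. The left side is then at most
$$n^{-2s(1+\varepsilon)}\log n+n^{1-4s},$$
and (7) holds. Consequently, for all these covers simultaneously,
$$\beta_{\mathcal S}=(1+o_P(1))\,\frac{4s\log n}{\min_{i:\,S_i\ne X}\Delta(S_i)}.\tag{20}$$
Since $\gamma$ is arbitrary, (19), (20) and Corollary 1 give (a).

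The Poisson mean in Lemma 3(b) is continuous in $\tau$. So the probability that some $\beta_{\mathcal S}$ lies in $((1-\varepsilon)\beta_n,(1+\varepsilon)\beta_n]$ tends to zero when $n\to\infty$ and then $\varepsilon\to0$. Outside this event, Theorem 1 gives a bijection between stable fixed points and covers with $\beta_{\mathcal S}\le\beta_n$.

Let $Z_n$ be the number of $\gamma^{-1/2}$-isolated sets. By (20), whp these covers are obtained by choosing each $S_i$ among $X$ and the $Z_n$ sets, with $X$ chosen at least once. There are $(Z_n+1)^c-Z_n^c$ choices, and Lemma 3(b) gives (b). □

One might hope that further cooling destroys these solutions. The next theorem shows that it does not when $c=2$.

**Theorem 3.** *In the setting of Theorem 2, let $c=2$ and fix $0<\varepsilon\le1$. Whp the set $S$ attaining $\Delta_{\max}$ has $s+1$ points and the following hold.*

*(a) For every $\beta\in[(1+\varepsilon)\beta_{\rm uniq},1]$ there is an attracting fixed point $z^\beta$ with $z^\beta_{1k}\ge1/3$ on $S$ and $z^\beta_{1k}=o(1)$ off $S$. At $\beta=1$, $z^1_{1k}=1-o(1)$ on $S$.*

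*(b) There is a nonempty open set of initial posteriors from which DA-EM converges to $z^1$ under every nondecreasing schedule in $[(1+\varepsilon)\beta_{\rm uniq},1]$ that equals 1 from some step on.*

**Proof.** Let $\mathcal S=(S,X)$. By (20), whp Theorem 1(b) applies with $\varepsilon/4$ in place of $\varepsilon$ throughout $(1+\varepsilon)\beta_{\rm uniq}\le\beta\le n^{-3/2}$. It gives (a) in this range, and an invariant set $\mathcal U_{\mathcal S}$ that does not depend on $\beta$. This set is contained in
$$\mathcal V=\{W:\ W_S/4\preceq W_1\preceq2W_S,\quad W_X/4\preceq W_2\preceq2W_X\}.$$
It remains to show that the iteration is a contraction of $\mathcal V$ into itself for $n^{-3/2}\le\beta\le1$.

Outside an event of arbitrarily small probability, $S$ is $\tau$-isolated and $A$-regular for fixed $\tau$ and $A$, and $\mathcal G$ holds. We may also assume that $W_X/n$ is close to its positive definite limit. For $W\in\mathcal V$, we then have
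$$D_{1k}\asymp D_S(x_k)\le(s+1)/v\le n^C,\qquad D_{2k}=O(1+|x_k|^2).$$
Both quantities are $O(1)$ on $S$. Since $\det W_X\asymp n^{s+1}$, (2) gives $a_1-a_2=-\log(n\,{\rm vol}\,S)+O(1)$, which lies between $s\log n-O(1)$ and $O(\log n)$. Thus $R_k=\ell_{1k}-\ell_{2k}$ satisfies
$$R_k\ge s\log n-O(1)\quad(k\in S),\qquad R_k\le-n^{2s}/C\quad(k\notin S).$$
Hence $z_{1k}\ge1/2$ on $S$ and $z_{1k}\le e^{-\sqrt n/C}$ off $S$. It follows that $W_S/2\preceq W_1'\preceq(1+o(1))W_S$ and $(1-o(1))W_X\preceq W_2'\preceq W_X$. So $\mathcal V$ is invariant.

Measure $dW$ in the norm relative to $(W_S,W_X)$. By (5),
$$|dz_{1k}|\le C\beta z_{1k}z_{2k}(D_{1k}+D_{2k})\|dW\|.$$
On $S$ we have $\beta z_{1k}z_{2k}\le\beta e^{-\beta R_k}\le1/R_k=o(1)$. Off $S$, the factor $z_{1k}$ is smaller than every power of $1/n$. Summing over $k$ gives $\|dW'\|=o(1)\|dW\|$, uniformly in $\beta$. This proves the contraction. At $\beta=1$, $z_{2k}\le e^{-R_k}=o(1)$ on $S$, which completes (a).

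For (b), take the positive posteriors whose M-step lies in the interior of $\mathcal U_{\mathcal S}$. The iterates stay in $\mathcal U_{\mathcal S}$ while $\beta\le n^{-3/2}$ and in $\mathcal V$ afterwards. At $\beta=1$ they converge to the unique fixed point in $\mathcal V$. □

## 4. Examples

The examples below are calculations from the formulas of Section 3, not simulations.

**Example 1.** Let $X=\{0,\delta,1\}$ and $c=2$, and let $\delta\to0$. The matrix in (6) tends to
$$\begin{pmatrix}1&0&0\\0&1&1/2\\0&1/2&1/4\end{pmatrix},$$
so $\beta_{\rm bound}\to4/5$. For the cover $(\{0,\delta\},X)$, we have $\bar N_1=1$ and $\bar D_{13}\sim4/\delta^2$. Every nontrivial cover other than this one and its relabelling has $\beta_{\mathcal S}$ bounded away from zero. Since $v\asymp\delta^2$, Corollary 1 gives
$$\beta_{\rm uniq}\sim\delta^2\log(1/\delta).$$
Thus no positive lower bound for $\beta_{\rm uniq}$ can depend only on $n$, $s$, $c$ and $\beta_{\rm bound}$.

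**Example 2.** For a sample from a single Gaussian, the matrix in (6) has limiting largest eigenvalue 1, so $\beta_{\rm bound}\to1$. By Theorem 2, the median of $\beta_{\rm uniq}$ is asymptotic to $4s(\log2/\kappa)^2n^{-2s}\log n$. Table 1 evaluates this expression. For any other Gaussian mixture, Lemma 2 shows that the expression changes by a factor of at most $(s+1)/2$, however well separated the clusters are.

**Table 1.** The constant $\kappa$ for Gaussian data and the asymptotic median of $\beta_{\rm uniq}$, evaluated at $n=300$.

| $s$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa$ | $1$ | $\pi/(4\sqrt2)$ | $1/(3\sqrt3)$ | $\pi/64$ |
| Median formula | $1.2\times10^{-4}$ | $8.8\times10^{-9}$ | $1.2\times10^{-12}$ | $2.8\times10^{-16}$ |

## 5. Conclusions

We used the Jacobian matrix of DA-EM to find all its stable fixed points at high temperature, up to an arbitrarily small relative error in the values of $\beta$ at which they appear. For data in general position, the mass center is the only one when $\beta$ is small enough. For samples from a Gaussian mixture with $s$ and $c$ fixed, this uniqueness ends at the scale $n^{-2s}\log n$. The first competing solutions place a component on $s+1$ almost coplanar observations.

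For parameter selection, this means that the starting value of $\beta$ faces two incompatible requirements in large samples. The mass center is attracting unless $\beta\ge\beta_{\rm bound}$, while uniqueness is lost at a value smaller by a factor of order $n^{-2s}\log n$. With two components, every start above $(1+\varepsilon)\beta_{\rm uniq}$ leaves, whp, an open set of initial posteriors that ends at a spurious solution. The size of this set, and the corresponding persistence result for $c\ge3$, are not determined here.
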